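# Querying Finite Databases over Separable Extended ER Schemata Is EXPTIME-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calì and Martinenghi study certain answers to conjunctive queries over extended Entity-Relationship (EER) schemata when models may be infinite, and observe that finite models can yield more answers. Their results were later improved to first-order rewritability for *separable* schemata, whose keys matter only for consistency. We show that this improvement cannot be carried over to finite models. We exhibit a class of separable schemata, with binary relationships and two keys, for which query answering over unrestricted models is in NP, and in AC⁰ in data complexity. Over finite models it is EXPTIME-complete, even for a single fact and a single query atom. For one fixed schema and query in the class it is P-complete, and has no rewriting into first-order logic or linear Datalog. The smallest finite counter-model can have doubly exponential size. We also give a schema whose answers over finite models cannot be reproduced, over unrestricted models, by any set of inclusion and functional dependencies on the same predicates.

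**Keywords:** Extended ER model, Finite models, Separability, Dependencies, Lower bounds

## 1 Introduction

An Entity-Relationship schema (Chen 1976) says something about facts that are missing from a database. The *certain answers* to a query are those that hold in every model, that is, in every database that contains the given facts and conforms to the schema. Calì and Martinenghi (2010) study certain answers for EER schemata, which have mandatory participation, functional participation, and is-a among both entities and relationships. They translate a schema into keys and inclusion dependencies, and derive a Datalog rewriting from the chase. Their Example 3 shows that more answers can become certain if models must be finite. The rest of their paper allows infinite models.

Since a schema normally describes a stored database, it is natural to ask what finiteness costs. Later work suggests that it might cost nothing. With infinite models allowed, query answering is first-order rewritable for all *separable* EER schemata (Calì, Gottlob and Pieris 2009, 2012). Without attributes and is-a among relationships, it is in AC⁰ over finite models too: one adds the dependencies that hold in all finite models and then forgets about finiteness (Rosati 2008; Amarilli and Benedikt 2020). Finiteness also leaves the complexity unchanged for the description logic Horn-ALCFI (Ibáñez-García, Lutz and Schneider 2014).

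We show that for separable schemata the cost is exponential. The setting can be outlined as follows.

- Two many-to-one relationships represent functions $f$ and $g$. They carry the only keys.
- Every other relationship specializes one of these two. It expresses a statement $A\subseteq f(B)$ or $A\subseteq g(B)$ about two entities.
- The chase satisfies such a statement by inventing a new preimage, so it never creates a key violation.
- In a finite model, four such statements can force $A\cap B\subseteq C$. They force nothing else about the three sets except $|A|=|C|$, and this side effect can be neutralized.

We call these *image schemata*. Our contribution is the following.

*(a)* Over unrestricted models, query answering for image schemata is in NP, and in AC⁰ in data complexity (Proposition 1). Over finite models it is EXPTIME-complete (Theorem 2). Hardness holds with two keys, one entity fact and one entity atom as the query. With one key, this restricted problem is in P (Proposition 3).

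*(b)* For a fixed image schema and query, the problem over finite models is P-complete. It has no first-order or linear Datalog rewriting, and every Datalog rewriting needs polynomially many iterations in the worst case (Theorem 3).

*(c)* The method of adding implied dependencies fails for an image schema with five statements. No set of inclusion and functional dependencies on the same predicates gives the right answers (Theorem 1).

*(d)* An image schema of size polynomial in $n$ can force every finite counter-model to have $2^{2^n}$ elements (Theorem 4).

These results use no is-a among entities, disjointness, covering or attributes, and rest on no unproved complexity assumption.

Section 2 fixes the notation and Section 3 introduces image schemata. Section 4 shows what the chase can and cannot do for them. Section 5 proves the complexity bounds, and Section 6 discusses related work.

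## 2 Preliminaries and notation

A *database* is a possibly infinite set of facts. Distinct constants denote distinct objects.

**Integrity constraints.** An *inclusion dependency* (ID) $r[\bar X]\subseteq r'[\bar Y]$, where $\bar X$ and $\bar Y$ are equally long lists of distinct positions, states an inclusion between two projections. A *functional dependency* (FD) states that tuples of a relation that agree on certain positions agree on another one. The *key* $\mathit{key}(r)=\{i\}$ states that distinct tuples of $r$ differ at position $i$.

**EER schemata.** We need only part of the model of Calì and Martinenghi (2010), and we use their translation into dependencies. Entities are unary predicates, and relationships are predicates of arity at least two.

- If $r$ is a relationship among $E_1,\dots,E_n$, we have $r[i]\subseteq E_i[1]$ for every $i$.
- Mandatory participation of $E_i$ as the $i$-th component of $r$ gives $E_i[1]\subseteq r[i]$.
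- Functional participation in that component gives $\mathit{key}(r)=\{i\}$.
- An is-a from $r$ to $r'$ that preserves the order of components gives $r[1,\dots,n]\subseteq r'[1,\dots,n]$.

**Certain answers.** Let $\Sigma$ be a set of dependencies, $D$ a finite database and $q$ a conjunctive query. The set $\mathit{ans}(q,\Sigma,D)$ consists of the tuples that belong to $q(\mathcal B)$ for every database $\mathcal B\supseteq D$ satisfying $\Sigma$. The set $\mathit{ans}_f(q,\Sigma,D)$ is defined in the same way with $\mathcal B$ finite. *Data complexity* refers to fixed $\Sigma$ and $q$. For an entity $A$, the *entity query* $q_A$ is $q(X)\leftarrow A(X)$.

**Separability.** Let $\Sigma_I$ be the set of IDs in $\Sigma$. We call $\Sigma$ *separable* if, for every $D$, either no database containing $D$ satisfies $\Sigma$, or $\mathit{ans}(q,\Sigma,D)=\mathit{ans}(q,\Sigma_I,D)$ for all $q$ (Calì, Gottlob and Pieris 2012).

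**The chase.** The chase of $D$ under $\Sigma_I$ repeatedly repairs a violated ID by adding a fact, with fresh constants in the undetermined positions. The result satisfies $\Sigma_I$, and the answers to $q$ on it that contain no fresh constant are exactly $\mathit{ans}(q,\Sigma_I,D)$. Membership in this set is in NP when IDs have a bounded number of positions (Johnson and Klug 1984). For fixed $q$ and $\Sigma_I$, the set is defined by a first-order query on $D$ (Calì, Lembo and Rosati 2003).

## 3 Image Schemata

In this section we define our schemata and prove the counting lemma on which the lower bounds rest.

**Definition 1 (Image system).** An *image system* $S$ consists of finitely many *set names*, *function symbols*, and *statements* of the form $A\subseteq h(B)$, where $A,B$ are set names and $h$ is a function symbol. A *model* of $S$ has a universe $X$. It interprets set names by subsets of $X$ and function symbols by total functions $X\to X$, so that all statements hold.

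**Definition 2 (Image schema).** The *image schema* of $S$ has the set names and one further name $O$ as its entities. For each function symbol $h$ it has a relationship $h$ among $O,O$, with functional participation in the first component:
$$h[1]\subseteq O[1],\qquad h[2]\subseteq O[1],\qquad \mathit{key}(h)=\{1\}.$$
For each statement $\sigma$ of the form $A\subseteq h(B)$ it has a relationship $r_\sigma$ among $B,A$, with mandatory participation in the second component and an is-a to $h$:
$$r_\sigma[1]\subseteq B[1],\qquad r_\sigma[2]\subseteq A[1],\qquad A[1]\subseteq r_\sigma[2],\qquad r_\sigma[1,2]\subseteq h[1,2].$$
We denote this set of dependencies by $\Sigma_S$. It has one key per function symbol.

**Example 1.** In a firm, each person trains at most one person and audits at most one person. Every manager is trained by a consultant and by a manager, every engineer is trained by an engineer, and every consultant is audited by a manager. This is the image schema of
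$$\begin{aligned}
\mathsf{Manager}&\subseteq \mathit{trains}(\mathsf{Consultant}), & \mathsf{Consultant}&\subseteq \mathit{audits}(\mathsf{Manager}),\\
\mathsf{Engineer}&\subseteq \mathit{trains}(\mathsf{Engineer}), & \mathsf{Manager}&\subseteq \mathit{trains}(\mathsf{Manager}).
\end{aligned}$$

A model $M$ of $S$ with universe $X$ determines a database $\mathit{db}(M)$. In it, $O$ is $X$, set names are as in $M$, and $h$ is the graph of the function $h$. For $\sigma$ as above, $r_\sigma=\{(x,h(x)) : x\in B,\ h(x)\in A\}$. Clearly $\mathit{db}(M)$ satisfies $\Sigma_S$.

**Lemma 1.** *Let $D$ be a nonempty finite database whose predicates are set names or function symbols of $S$, and let $A$ be a set name. Then $c\in\mathit{ans}_f(q_A,\Sigma_S,D)$ if and only if $c\in A$ holds in every finite model $M$ of $S$ with $D\subseteq \mathit{db}(M)$.*

*Proof.* The "only if" direction holds because $\mathit{db}(M)$ is finite and satisfies $\Sigma_S$.

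Conversely, let $\mathcal B\supseteq D$ be finite and satisfy $\Sigma_S$. Take the constants of $\mathcal B$ as the universe of $M$, and interpret set names as in $\mathcal B$. By its key, each relation $h$ is a partial function. Extend it by the identity where it is undefined. The IDs for $r_\sigma$ make $\sigma$ true, so $M$ is a model of $S$ with $D\subseteq\mathit{db}(M)$. Hence $A(c)\in\mathcal B$. ∎

The next lemma says exactly what three small systems express about finite sets.

**Lemma 2.** *Let $A,B,C$ be subsets of a finite set $X$, and let $h,h'$ range over functions $X\to X$.*

*(i) If $B\subseteq h(A)$ and $A\subseteq h'(B)$, then $h$ maps $A$ bijectively onto $B$. In particular, if $A\subseteq h(A)$, then $h$ permutes $A$.*

*(ii) We have $A\subseteq B$ if and only if some $h$ satisfies*
$$A\subseteq h(B),\qquad B\subseteq h(B).\tag{1}$$

*(iii) We have both $A\cap B\subseteq C$ and $|A|=|C|$ if and only if some $h,h'$ satisfy*
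$$C\subseteq h(A),\qquad A\subseteq h'(C),\qquad B\subseteq h(B),\qquad C\subseteq h(C).\tag{2}$$

*Proof.* (i) We have $|B|\le|h(A)|\le|A|\le|h'(B)|\le|B|$, so equality holds throughout.

(ii) If (1) holds, then $h(B)=B$ by (i). For the converse, take the identity.

(iii) Assume (2). By (i), $|A|=|C|$ and $h(A)=C$. Moreover $B\cup C\subseteq h(B\cup C)$, so $h$ is injective on $B\cup C$. Let $x\in A\cap B$. Then $h(x)\in C\subseteq h(C)$, so $h(x)=h(x')$ for some $x'\in C$. Both $x$ and $x'$ lie in $B\cup C$, hence $x=x'\in C$.

Conversely, assume $A\cap B\subseteq C$ and $|A|=|C|$. Let $h$ map $A\setminus C$ bijectively onto $C\setminus A$ and fix every other point. Let $h'$ map $C\setminus A$ bijectively onto $A\setminus C$ and fix every other point. Then $h(A)=C$ and $h'(C)=A$. Since $B\cup C$ is disjoint from $A\setminus C$, the function $h$ fixes it pointwise. ∎

**Example 1 (cont.).** The four statements have the form (2). Thus, in a finite firm, every consultant who is an engineer is a manager.

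## 4 The Chase and Its Limits

In this section we first show that image schemata are easy when infinite models are allowed. We then show that no choice of IDs and FDs on the same predicates makes the chase correct for finite models.

### 4.1 Unrestricted models

**Proposition 1.** *Every $\Sigma_S$ is separable. Deciding $t\in\mathit{ans}(q,\Sigma_S,D)$ is in NP, and in AC⁰ in data complexity.*

*Proof.* Let $D^+$ be the closure of $D$ under the IDs $r_\sigma[1,2]\subseteq h[1,2]$. If $D^+$ violates a key, no database containing $D$ satisfies $\Sigma_S$. This condition is first-order for fixed $S$, and can be tested in polynomial time in general.

Otherwise, chase $D$ with the IDs alone. Every $h$-fact outside $D^+$ is the copy $h(z,y)$ of a fact $r_\sigma(z,y)$, where $z$ is the fresh constant created for that fact. No other $h$-fact has first argument $z$. So the chase satisfies the keys, and adding them does not change the certain answers. The bounds for IDs quoted in Section 2 now apply. ∎

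For a set name $A$, the query $q_A$ is trivial in this setting. The chase derives $A(c)$ for a constant $c$ of $D$ only if $D$ contains either $A(c)$ or an $r_\sigma$-fact with $c$ in a component of entity $A$.

### 4.2 Finite models

Let $\Sigma$ consist of unary IDs and FDs, and let $\Sigma^*$ be the set of unary IDs and FDs that hold in all its finite models. Then $\mathit{ans}_f(q,\Sigma,D)=\mathit{ans}(q,\Sigma^*,D)$ (Amarilli and Benedikt 2020, Theorem I.1). Is-a among binary relationships is enough to rule out every result of this form.

**Theorem 1.** *Let $S$ be the system*
$$B\subseteq f(A),\quad K\subseteq f(K),\quad A\subseteq g(B),\quad K\subseteq g(K),\quad A\subseteq g(A).$$
*There is no set $\Sigma'$ of IDs and FDs over the predicates of $\Sigma_S$ such that $\mathit{ans}(q,\Sigma',D)=\mathit{ans}_f(q,\Sigma_S,D)$ for all $q$ and $D$.*

*Proof.* Consider a finite model of $S$. Lemma 2(iii), applied to the sets $B,K,A$ with $h=g$ and $h'=f$, gives $B\cap K\subseteq A\cap K$. By Lemma 2(i), $f$ maps $A\cap K$ injectively into $B\cap K$. The two intersections are therefore equal. For $D_0=\{A(0),K(0)\}$, Lemma 1 gives $0\in\mathit{ans}_f(q_B,\Sigma_S,D_0)$.

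We define two models of $S$. The infinite model $M$ has as its universe the disjoint union of $\mathbb Z$ and two countably infinite sets $Y,Y'$. We put
$$K=\mathbb Z,\qquad A=\{0,1,2,\dots\}\cup Y,\qquad B=\{1,2,\dots\}\cup Y'.$$
The function $f$ is the successor on $\mathbb Z$ and exchanges $Y$ and $Y'$ bijectively. The function $g$ is the identity on $\mathbb Z\cup Y$ and maps $Y'$ bijectively onto $\{0\}\cup Y$.

The finite model $M'$ has universe $\{a,b,k\}\times\mathbb Z_5$, and $A,B,K$ are the three respective copies of $\mathbb Z_5$. We put
$$f(a,i)=(b,i+1),\qquad f(b,i)=(a,i+1),\qquad f(k,i)=(k,i+1),$$
$$g(a,i)=g(b,i)=(a,i+2),\qquad g(k,i)=(k,i+2).$$

We claim that every ID or FD that holds in $\mathit{db}(M')$ holds in $\mathit{db}(M)$. For each statement $\sigma$, say $P\subseteq h(Q)$, the relation $r_\sigma$ is in both databases the restriction of $h$ to $Q$, and it is a bijection onto $P$. In both databases,
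$$O=f[1]=f[2]=g[1]=A\cup B\cup K,\qquad g[2]=A\cup K.$$
Thus every column is the union of the same names among $A,B,K$ in both databases. There are three cases.

- *Unary IDs.* In $M'$ the sets $A,B,K$ are nonempty and disjoint. If the ID holds there, each name in its left column is among the names in its right column. So it holds in $\mathit{db}(M)$.
- *Binary IDs.* In $M'$, pairs in $f$, $g$ and their converses change the second coordinate by $1,2,-1,-2$ respectively. These values are distinct modulo 5, and all relations are nonempty. So a binary ID true in $\mathit{db}(M')$ relates two restrictions of the same function, without swapping components. In both databases it is then equivalent to the unary ID between their first columns.
- *FDs.* In $\mathit{db}(M)$ every binary relation is a function, and all but $g$ are injective. In $\mathit{db}(M')$, too, $g$ is not injective. No column of $\mathit{db}(M')$ is constant, so no FD with an empty left side holds there.

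This proves the claim.

Suppose now that $\Sigma'$ exists, and put $D'=\mathit{db}(M')$. As $D'$ is finite and satisfies $\Sigma_S$, we have $\mathit{ans}(q,\Sigma',D')=q(D')$ for all $q$. If $D'$ violated an FD of $\Sigma'$, every tuple would be a certain answer to every query. If $D'$ violated an ID $r[\bar X]\subseteq r'[\bar Y]$ of $\Sigma'$, the query projecting $r'$ on $\bar Y$ would have a certain answer outside its value on $D'$. Both are impossible.

Hence $D'$ satisfies $\Sigma'$, and by the claim so does $\mathit{db}(M)$. But $\mathit{db}(M)$ contains $D_0$ and not $B(0)$. So $0\notin\mathit{ans}(q_B,\Sigma',D_0)$, a contradiction. ∎

## 5 Answering Queries over Finite Models

In this section we show that finite models of image schemata can simulate a simple rule language, and that two keys suffice for this. The lower bounds are then obtained by programming in that language.

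### 5.1 Encoding rules

**Definition 3 (Permutation program).** A *permutation program* $\Pi$ uses finitely many set names, among them a *start name* $J$, and two symbols $s_0,s_1$. It has finitely many rules of three kinds, in which $A,B,C$ differ from $J$:

- *start rules* $J\subseteq A$;
- *conjunction rules* $A\cap B\subseteq C$, where $A$ and $B$ are distinct names;
- *shift rules* $s_d(A)=B$, with $d\in\{0,1\}$.

For each $d$, no two shift rules for $s_d$ have the same left name or the same right name. A *model* of $\Pi$ consists of a finite set $V$, two permutations $s_0,s_1$ of $V$, and a subset of $V$ for each name, such that all rules hold.

We also write conjunction rules with three or four distinct names on the left. They abbreviate chains of rules with new names for the partial intersections.

The image system $S_\Pi$ has the names of $\Pi$ and a new name $U$. Its statements are listed below. The auxiliary symbols $h,h'$ are chosen anew for each inclusion or rule.

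1. $U\subseteq s_0(U)$ and $U\subseteq s_1(U)$.
2. The statements (1) for each inclusion $A\subseteq U$, where $A$ is a name of $\Pi$, and for each start rule.
3. The statements (2) for each conjunction rule.
4. $B\subseteq s_d(A)$ and $A\subseteq h(B)$ for each shift rule $s_d(A)=B$.

The statements in item 3 impose equalities of cardinalities that $\Pi$ does not ask for. We meet all of them at once by padding each set with elements of its own.

**Lemma 3.** *(i) In a finite model of $S_\Pi$, the names of $\Pi$ denote subsets of $U$. Together with the restrictions of $s_0,s_1$ to $U$, they form a model of $\Pi$.*

*(ii) Let $\mathcal V$ be a model of $\Pi$ with nonempty universe $V$. Then $S_\Pi$ has a finite model with universe $X\supseteq V$ in which $s_0,s_1$ extend the permutations of $\mathcal V$, and $A\cap V=A^{\mathcal V}$ for each name $A$ of $\Pi$. In this model every name except possibly $J$ is nonempty.*

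*Proof.* (i) By Lemma 2(i), $s_0$ and $s_1$ permute $U$ and the shift rules hold. The inclusions in $U$ and the start rules follow from Lemma 2(ii). The conjunction rules follow from Lemma 2(iii).

(ii) For each name $A\neq J$ of $\Pi$, take a set $Z_A$ of $|V|-|A^{\mathcal V}|$ new elements, these sets being pairwise disjoint. Let $X=U$ be the union of $V$ and all the $Z_A$. Interpret $A$ as $A^{\mathcal V}\cup Z_A$, and leave $J$ unchanged. Every name of $\Pi$ other than $J$ now has exactly $|V|$ elements.

For a shift rule $s_d(A)=B$ we have $|A^{\mathcal V}|=|B^{\mathcal V}|$, so we can let $s_d$ map $Z_A$ bijectively onto $Z_B$. By the restriction on shift rules, this defines a partial injection of $X\setminus V$ into itself. Extend it to a permutation of $X\setminus V$. Now $s_d$ permutes $X$ and $s_d(A)=B$. This satisfies items 1 and 4, with $h=s_d^{-1}$.

Item 2 is satisfied by identity functions. For a conjunction rule, $A$ and $B$ are distinct names, so $A\cap B$ contains no new element. Hence $A\cap B\subseteq C$ still holds. Since also $|A|=|C|$, Lemma 2(iii) supplies the functions for item 3. ∎

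### 5.2 Reduction to two keys

**Lemma 4.** *From $\Pi$ one can compute in polynomial time an image system $S'_\Pi$, with only two function symbols $f,g$, that has the following properties.*

*(i) Lemma 3(i) holds for finite models of $S'_\Pi$, with $s_0=f$ and $s_1=f\circ g$.*

*(ii) For every model $\mathcal V$ of $\Pi$ with nonempty universe $V$, there is a finite model of $S'_\Pi$ whose universe contains $V\times\{0,1\}$ and in which*
$$g(v,0)=(v,1),\qquad f(v,d)=(s_d(v),0),\qquad (v,0)\in A\iff v\in A^{\mathcal V}$$
*for all $v\in V$, $d\in\{0,1\}$ and names $A$ of $\Pi$. In this model every name except possibly $J$ is nonempty.*

*Proof.* List the function symbols of $S_\Pi$ as $h_0,\dots,h_{m-1}$, with $h_0=s_0$ and $h_1=s_1$. Replace each statement $\sigma$, say $A\subseteq h_j(B)$, by
$$A\subseteq f(B_{\sigma,j}),\qquad B_{\sigma,i}\subseteq g(B_{\sigma,i-1})\quad(1\le i\le j).$$
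Here $B_{\sigma,0}$ is $B$, and the other $B_{\sigma,i}$ are new names.

A model of the resulting system $S'_\Pi$ becomes a model of $S_\Pi$ on setting $h_j=f\circ g^j$. This proves (i).

For (ii), take the model on $X$ given by Lemma 3(ii). On $X\times\mathbb Z_m$ define $g(x,i)=(x,i+1)$ and $f(x,i)=(h_i(x),0)$. Interpret each name $A$ of $S_\Pi$ as $A\times\{0\}$, and $B_{\sigma,i}$ as $B\times\{i\}$. All statements hold. The new names are nonempty because $J$ never occurs on the right of a statement. ∎

We write $\Sigma_\Pi$ for the dependencies of the image schema of $S'_\Pi$. This set has exactly two keys.

### 5.3 Combined and data complexity

We start with the upper bounds. They follow from a theorem of Ibáñez-García, Lutz and Schneider (2014): conjunctive query answering over finite models of Horn-ALCFI knowledge bases is in EXPTIME, and in P in data complexity.

**Proposition 2.** *For image schemata, deciding $t\in\mathit{ans}_f(q,\Sigma_S,D)$ is in EXPTIME, and in P in data complexity.*

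*Proof.* Declare each $h$ a functional role with domain and range $O$. For each statement $\sigma$, say $A\subseteq h(B)$, take a new concept name $W_\sigma$ and the axioms
$$W_\sigma\sqsubseteq B,\qquad W_\sigma\sqsubseteq\exists h.A,\qquad A\sqsubseteq\exists h^-.W_\sigma .$$
These axioms are in Horn-ALCFI. In $D$ and $q$, replace each atom $r_\sigma(x,y)$ by $W_\sigma(x),h(x,y)$.

Since $h$ is functional, a subrelation of $h$ is determined by its first column. Setting $W_\sigma=r_\sigma[1]$, and conversely taking $r_\sigma$ to be $h$ restricted to $W_\sigma$, translates finite models in both directions and preserves the answers. ∎

We now prove the main result.

**Theorem 2.** *For image schemata, deciding $t\in\mathit{ans}_f(q,\Sigma_S,D)$ is EXPTIME-complete. It is EXPTIME-hard even when there are two keys, $D$ is a single entity fact, and $q$ is an entity query.*

*Proof.* Membership is Proposition 2. For hardness, fix an alternating Turing machine that decides an EXPTIME-complete language in polynomial space (Chandra, Kozen and Stockmeyer 1981). We make the usual assumptions:

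- Each state is existential, universal, accepting or rejecting, and the last two kinds halt.
- Each non-halting configuration has a $0$-successor and a $1$-successor.
- On input $w$, all computation paths are finite and stay within $p\geq3$ cells, with $p$ polynomial in $|w|$.

A configuration is a word $\kappa=\kappa_0\cdots\kappa_{p-1}$ over a fixed alphabet $\Delta$, in which the symbol at the head position also records the state. Positions are taken modulo $p$. There are maps $\delta_0,\delta_1:\Delta^3\to\Delta$ such that the $d$-successor of $\kappa$ has $\delta_d(\kappa_{i-1},\kappa_i,\kappa_{i+1})$ at position $i$.

Call a reachable configuration *good* if it is accepting, or existential with a good successor, or universal with two good successors. The machine accepts $w$ if and only if the initial configuration $\iota$ is good.

The program $\Pi_w$ has the following rules, for all positions $i$, all $d\in\{0,1\}$ and all $\alpha,\beta,\gamma\in\Delta$.

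- **(R1)** $J\subseteq K$, $\;J\subseteq C_{i,\iota_i}$, and $s_d(K)=K$.
- **(R2)** $K\cap C_{i,\gamma}\subseteq \mathit{Ex}$ if $\gamma$ records an existential state. There are analogous rules with $\mathit{Un}$ for universal states and with $\mathit{Acc}$ for accepting states.
- **(R3)** $Y\cap C_{i-1,\alpha}\cap C_{i,\beta}\cap C_{i+1,\gamma}\subseteq N^d_{i,\delta_d(\alpha,\beta,\gamma)}$ for $Y\in\{\mathit{Ex},\mathit{Un}\}$.
- **(R4)** $s_d(N^d_{i,\gamma})=L^d_{i,\gamma}$ and $K\cap L^d_{i,\gamma}\subseteq C_{i,\gamma}$.
- **(R5)** $s_d(P^d)=\mathit{Acc}$, $\;\mathit{Ex}\cap P^d\subseteq \mathit{Acc}$, and $\mathit{Un}\cap P^0\cap P^1\subseteq \mathit{Acc}$.

The left names of the shift rules for $s_d$ are $K$, the $N^d_{i,\gamma}$ and $P^d$. The right names are $K$, the $L^d_{i,\gamma}$ and $\mathit{Acc}$. So $\Pi_w$ is a permutation program, and it is computable in polynomial time. We show that
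$$c\in\mathit{ans}_f(q_{\mathit{Acc}},\Sigma_{\Pi_w},\{J(c)\})\iff\text{the machine accepts } w.$$

*Suppose that the machine accepts.* Take any model of $\Pi_w$. Say that $x$ *carries* $\kappa$ if $x\in K$ and $x\in C_{i,\kappa_i}$ for all $i$. By (R1), every element of $J$ carries $\iota$. By (R1)–(R4), if $x$ carries a reachable non-halting configuration, then $s_d(x)$ carries its $d$-successor.

Since $s_d$ is a permutation, $s_d(x)\in\mathit{Acc}$ implies $x\in P^d$. By induction on the height of the computation tree below a configuration, (R2) and (R5) put every element that carries a good configuration into $\mathit{Acc}$. Hence $J\subseteq\mathit{Acc}$. By Lemmas 4(i) and 1, $c$ is a certain answer.

*Suppose that the machine rejects.* Let $V$ be the set of nodes of its finite computation tree on $w$. The map from inner nodes to their $d$-children is injective. Extend it to a permutation $s_d$ of $V$. Interpret the names as follows.

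- $K=V$, and $J$ contains only the root.
- $C_{i,\gamma}$ contains the nodes whose configuration has $\gamma$ at position $i$.
- $\mathit{Ex}$, $\mathit{Un}$ and $\mathit{Acc}$ contain the nodes with existential, universal and good configurations, respectively.
- $N^d_{i,\gamma}$ contains the inner nodes whose $d$-child is in $C_{i,\gamma}$.
- $L^d_{i,\gamma}=s_d(N^d_{i,\gamma})$ and $P^d=s_d^{-1}(\mathit{Acc})$.

The sets $\mathit{Ex}$, $\mathit{Un}$ and $N^d_{i,\gamma}$ contain only inner nodes, on which $s_d$ is the true child map. Therefore all rules hold. The root is in $J\setminus\mathit{Acc}$. Lemma 4(ii) gives a finite model of $S'_{\Pi_w}$ with an element in $J\setminus\mathit{Acc}$, which we name $c$. By Lemma 1, $c$ is not a certain answer. ∎

The rewriting of Calì and Martinenghi takes as a parameter the size $\lambda_D$ of the largest set of facts connected through shared constants. It uses no constants beyond those of the query. The database above has $\lambda_D=1$, which limits any version of their technique for finite models.

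**Corollary 1.** *No polynomial-time algorithm, given an image schema with two keys and an entity query, outputs a constant-free Datalog program that computes $\mathit{ans}_f$ on all one-fact databases.*

*Proof.* On a database with a single constant, each rule of such a program has one ground instance. The program can thus be evaluated in polynomial time. By Theorem 2 we would get P = EXPTIME, contradicting the time hierarchy theorem. ∎

We turn to data complexity. An instance of $\mathrm{GEN}_n$ is a set $G\subseteq\{1,\dots,n\}^3$. The *generated* numbers form the least set that contains $1$, and contains $k$ whenever it contains $i$ and $j$ with $(i,j,k)\in G$. The question is whether $n$ is generated.

This is the path system problem, which is P-complete (Cook 1974). There is also an $\varepsilon>0$ such that monotone circuits of fan-in two for $\mathrm{GEN}_n$, with one input per triple, have depth $\Omega(n^\varepsilon)$ (Raz and McKenzie 1999).

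Below, Datalog programs may use constants and inequalities. A program is *linear* if each rule body has at most one intensional atom.

**Theorem 3.** *There are a fixed image schema with two keys, with dependencies $\Sigma$, and a fixed entity query $q$ for which the following hold.*

*(i) Deciding $c\in\mathit{ans}_f(q,\Sigma,D)$ is P-complete under logspace reductions.*

*(ii) No first-order query and no linear Datalog program computes $\mathit{ans}_f(q,\Sigma,\cdot)$.*

*(iii) There is an $\eta>0$ such that every Datalog program computing it needs, for all large $m$, at least $m^\eta$ iterations of the immediate consequence operator on some database with at most $m$ facts.*

*The lower bounds hold even on databases that are contained in a finite model of $\Sigma$.*

*Proof.* Take $\Sigma=\Sigma_\Pi$ and $q=q_T$, where $\Pi$ is
$$s_1(T)=T,\qquad s_0(T)=T',\qquad s_0(T')=T'',\qquad T'\cap T''\cap H\subseteq T.$$

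Let $V=\{1,\dots,n\}^3\times\mathbb Z_3$. For $\tau=(\tau_0,\tau_1,\tau_2)$, we say that $\langle \tau,l\rangle\in V$ *mentions* $\tau_l$. Put $s_0\langle \tau,l\rangle=\langle \tau,l+1\rangle$. Let $s_1$ have one cycle for each number $i$, running in lexicographic order through the elements that mention $i$. Write $v_i=\langle(i,i,i),0\rangle$.

The database $D_G$ has constants $V\times\{0,1\}$ and the following facts:

- $g((v,0),(v,1))$ and $f((v,d),(s_d(v),0))$, for all $v\in V$ and $d\in\{0,1\}$;
- $T((v_1,0))$;
- $H((\langle \tau,2\rangle,0))$, for each $\tau\in G$.

We claim that $(v_n,0)\in\mathit{ans}_f(q,\Sigma,D_G)$ if and only if $n$ is generated.

Take a finite model $M$ of $S'_\Pi$ with $D_G\subseteq\mathit{db}(M)$, and identify $v$ with $(v,0)$. On $V$, the functions $f$ and $f\circ g$ agree with $s_0$ and $s_1$. By Lemma 4(i), the rules of $\Pi$ hold. The first rule shows that if $T$ contains one element mentioning $i$, it contains them all. The other rules show that if $\tau\in G$ and $T$ contains $\langle \tau,0\rangle$ and $\langle \tau,1\rangle$, then it contains $\langle \tau,2\rangle$. So $T$ contains every element that mentions a generated number.

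Conversely, let $T$ consist of exactly those elements. Put $T'=s_0(T)$, $T''=s_0(T')$ and $H=\{\langle \tau,2\rangle:\tau\in G\}$. This is a model of $\Pi$ on $V$. Lemma 4(ii) turns it into a finite model $M$ with $D_G\subseteq\mathit{db}(M)$, in which $(v_n,0)\in T$ only if $n$ is generated.

Lemma 1 now gives the claim, and we have also shown that $D_G$ is contained in a finite model. As $D_G$ is computable in logarithmic space, (i) follows with Proposition 2.

For (ii) and (iii), note that the constants of $D_G$ do not depend on $G$, and that each triple controls the presence of one fact.

A first-order query would therefore give circuits of constant depth and polynomial size for $\mathrm{GEN}_n$. Parity reduces to this problem by substituting literals and constants for the inputs: use one number for each pair consisting of a prefix length and a parity. This would contradict the lower bound of Furst, Saxe and Sipser (1984).

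Now ground a fixed Datalog program over its own constants and those of $D_G$. There are polynomially many ground rules, and the inequalities have truth values independent of $G$. Each iteration is thus computed by a monotone circuit of fan-in two and depth $O(\log n)$. If $k$ iterations suffice for all $G$, then $k\log n=\Omega(n^\varepsilon)$. Since $|D_G|\le 11n^3$, this proves (iii) with $\eta=\varepsilon/4$.

If the program is linear, derivability is reachability from a source node in a graph on the ground intensional atoms. Each arc of this graph is computed in monotone depth $O(\log n)$. Repeated squaring then gives monotone depth $O(\log^2 n)$ for $\mathrm{GEN}_n$, which is impossible. ∎

### 5.4 Extensions of the results

**Size of counter-models.** Refuting an answer by exhibiting a finite database can be even more expensive than deciding it.

**Theorem 4.** *For every $n$ there are an image schema with two keys, of size polynomial in $n$, and entities $J,\mathit{Acc}$ with the following property. Some finite database satisfying the schema contains $J(c)$ but not $\mathit{Acc}(c)$, and every such database has at least $2^{2^n}$ constants.*

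*Proof.* Take a machine with only existential and rejecting states that, on inputs of length $n$, uses linear space, runs for at least $2^n$ steps on every path, and rejects. To its program $\Pi_w$, with $|w|=n$, add
$$s_0(\mathit{Ex})=Q^0,\qquad s_1(\mathit{Ex})=Q^1,\qquad Q^0\cap Q^1\subseteq\mathit{Acc}.$$
The computation tree remains a model, with $\mathit{Acc}$ empty and $Q^d$ the set of $d$-children. So a database as required exists by Lemma 4(ii).

By the proof of Lemma 1 and by Lemma 4(i), any such database yields a model of the program on a subset of its constants, with $c\in J\setminus\mathit{Acc}$. For binary words $u$ of length at most $2^n$, define $x_u$ by starting from $c$ and putting $x_{ud}=s_d(x_u)$.

As in Theorem 2, $x_u\in\mathit{Ex}$ whenever $|u|<2^n$, and hence $x_{ud}\in Q^d$. No $x_u$ is in $\mathit{Acc}$, since otherwise (R5) would propagate this back to $c$. Thus $x_{ud}=x_{u'd'}$ implies $d=d'$, and then $x_u=x_{u'}$ by injectivity. By induction, distinct words of the same length give distinct elements. ∎

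**Adding disjointness.** The lower bound also applies to the problem of whether a schema can be populated (Lenzerini and Nobili 1990), which involves neither data nor a query.

**Corollary 2.** *Given an image schema with two keys and one disjointness assertion between distinct set names, it is EXPTIME-hard to decide whether some finite database satisfies them and makes every entity nonempty. If infinite databases are allowed, one always exists.*

*Proof.* In the schema of Theorem 2, declare $J$ and $\mathit{Acc}$ disjoint. If the machine accepts, $J$ is empty in every finite model. If it rejects, the model obtained there from Lemma 4(ii) has $J=\{c\}$, has $c\notin\mathit{Acc}$, and has no empty entity. Hardness follows because EXPTIME is closed under complement.

For the last sentence, chase a database that has one distinct constant in each entity. The result satisfies the schema, by the proof of Proposition 1, and no constant in it belongs to two set names. ∎

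**The number of keys.** The second key in the hardness statement of Theorem 2 is necessary.

**Proposition 3.** *Given an image system $S$ with one function symbol and set names $A,B$, one can decide in polynomial time whether $c\in\mathit{ans}_f(q_B,\Sigma_S,\{A(c)\})$.*

*Proof.* By Lemma 1, the question is whether $A\subseteq B$ holds in all finite models of $S$. Assume $A\neq B$. Draw an arc $C\to C'$ for each statement $C\subseteq f(C')$. Let $n$ be the number of names and put $N=n!$.

We claim that the inclusion holds in all finite models if and only if $B$ reaches a cycle and some walk from $A$ to $B$ has length a positive multiple of $N$. This condition can be tested in polynomial time: compute the $N$-th Boolean power of the adjacency matrix by repeated squaring, and take its transitive closure.

Suppose that the condition holds, and take a finite model. The function $f$ permutes its set $R$ of periodic points. Let $\pi$ be the inverse of this permutation. If a name $C$ lies on a cycle of length $\ell\le n$, then $C\subseteq f^\ell(C)$. By Lemma 2(i), $C\subseteq R$ and $\pi^N(C)=C$. Every name that reaches a cycle is therefore contained in $R$. This covers all names on the walk, so $\pi(C)\subseteq C'$ for each of its arcs $C\to C'$.

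The walk has some length $jN\geq n$. So it visits, say after $k$ arcs, a name $C$ that lies on a cycle. For $x\in A$ we get $\pi^k(x)\in C$, hence $\pi^{k-jN}(x)\in C$. Following the remaining $jN-k$ arcs gives $x\in B$.

Suppose next that there is no such walk. Take the universe $\mathbb Z_N$ with $f(i)=i-1$. Let each name $C$ consist of the lengths, modulo $N$, of the walks from $A$ to $C$. This is a model with $0\in A\setminus B$.

Suppose finally that $B$ reaches no cycle, and call such names *transient*. Take as the universe a point $*$ and the finitely many walks that start at transient names. Let $f$ delete the last arc of a walk, and send $*$ and all walks of length zero to $*$. Interpret a transient name by the walks in the universe that end in it, and any other name by $\{*\}$. This is a model in which $A$ is nonempty and disjoint from $B$. ∎

## 6 Discussion

**Summary of results.** Separability guarantees that keys add no certain answers to consistent data, provided that infinite models are allowed. Over finite models, two keys in a separable schema already cause the following gap.

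| Image schemata with two keys | Unrestricted models | Finite models |
|---|---|---|
| Combined complexity | in NP | EXPTIME-complete |
| One entity fact, entity query | in P | EXPTIME-complete |
| Data complexity | in AC⁰ | P-complete for some schema and query |

All three constructs of image schemata are needed. Without keys, finite and unrestricted answers coincide (Rosati 2011). Without mandatory participation, the chase is finite and they coincide again. Without is-a among relationships, all IDs are unary, and the finite problem is in NP, and in AC⁰ in data complexity (Amarilli and Benedikt 2020, Theorem III.2).

**Related work.** Our starting point is Example 3 of Calì and Martinenghi (2010), in which one relationship is functional in its first component and mandatory in its second. The counting argument behind that example, and behind Lemma 2(i), is the cycle rule of Cosmadakis, Kanellakis and Vardi (1990). Rosati (2008) and Amarilli and Benedikt (2020) use that rule to reduce finite to unrestricted query answering. Theorem 1 marks a limit of this method. It does not exclude reductions to richer languages: Ibáñez-García, Lutz and Schneider (2014) reverse cycles on conjunctions of concepts, and our upper bounds rest on their work.

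The closest lower bounds are those of Artale, Calvanese, Kontchakov and Zakharyaschev (2009). They prove EXPTIME-hardness, and P-hardness in data complexity, for DL-Lite with freely interacting role inclusions and functionality. They also simulate conjunction by identifying two witnesses, as in the last step of the argument that (2) forces $A\cap B\subseteq C$. Their identifications are made by declared keys during the chase, which is the interaction that separability was introduced to exclude. Likewise, Horn-ALCFI is already hard over unrestricted models. In our schemata the chase identifies nothing, and the hardness comes entirely from finiteness.

Rosati (2011) shows that finite query answering is undecidable for general non-conflicting keys and IDs. That result requires predicates of arity greater than two, since the binary case is decidable (Pratt-Hartmann 2009). We know of no earlier class of binary IDs and keys that is first-order rewritable over unrestricted models and EXPTIME-hard over finite ones.

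Three of our tools are standard. The machine encoding follows the pattern used for Horn description logics (see Krötzsch, Rudolph and Hitzler 2013). The coding of many functions by two is folklore. The passage from Datalog to monotone circuits is found in Afrati, Cosmadakis and Yannakakis (1995). The new ingredients are the exact characterization in Lemma 2(iii) and the padding in Lemma 3.

**Future work.** Our upper bounds concern image schemata only, and Proposition 3 does not cover arbitrary databases and queries. It would also be useful to have a counterpart of the syntactic test of Calì, Gottlob and Pieris that identifies the EER schemata whose answers over finite models are first-order rewritable.
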